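# Near-Optimal Side Information for Shortest Paths with Independent Edge Weights

Claude

*Autonomous unpublished manuscript*

***Abstract*—An agent chooses a path in a directed acyclic graph after seeing a signal whose mutual information with the random edge weights is at most $R$. Optimizing the signal is a convex program with one variable per path. For independent weights of finite variance and fixed $\varepsilon$, we show that a signal with a polynomial-size description achieves a $1-\varepsilon$ fraction of the optimal improvement in average length, up to an additive error that is an inverse-polynomial fraction of the largest edge standard deviation. If the standardized weights are also uniformly subexponential, as Gaussian and all other log-concave weights are, we compute such a signal in randomized quasi-polynomial time. The topology, means, variances, and capacity are arbitrary. For correlated Gaussian weights, approximating the optimal improvement within one percent is NP-hard.**

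***Index Terms*—Approximation algorithms, rate distortion, rational inattention, shortest paths, value of information.**

## I. Introduction

A traveler has to cross a network with random travel times. An observer sees these times but may pass on only a limited amount of information before the trip starts. What should the observer say? Rinehart and Dahleh [1] posed this problem under the name *information optimization*. They measured information by the variance of the traveler's estimate, bounded its value using the radius of the path polytope, and optimized geometric bounds in place of the true objective. They also considered mutual information [1, Sec. II-F], but set it aside because of the difficult rate-distortion problem to which it leads.

This paper gives an approximation scheme for the mutual information problem. Let $J(R)$ be the least average length attainable with $R$ nats. Let $n$ bound both the size of the acyclic graph and $1/\varepsilon$, and let $\sigma$ be the largest standard deviation of an edge weight. We construct a signal that carries at most $R$ nats and yields average length at most
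$$J\big((1-\varepsilon)R\big)+\sigma/n .$$
For any independent weights of finite variance, the signal is generated by dynamic programming on an auxiliary graph with $n^{O(1/\varepsilon)}$ arcs (Theorem 1). If the standardized weights are uniformly subexponential, the auxiliary graph can be computed in randomized time $n^{O(\varepsilon^{-9}\log n)}$ (Theorem 2). We know of no earlier subexponential algorithm with such a guarantee on general acyclic graphs, even for Gaussian weights.

Our formulation is an instance of rate-distortion theory and of rational inattention [2]–[5]. The standard algorithm [2] maintains one variable per action, which here means one per path. Reference [6] applies rational inattention to route choice, and [7] responds to the number of routes by adopting a different, link-based model. We keep the original model and compete with all signals.

Other work gives guarantees up to constant factors. Reference [8] characterizes the best correlation between a Gaussian vector and a vector of prescribed law under an information constraint. In our problem, finding the law is the difficulty. Reference [9] computes constant-factor optimal lists of solutions for matroids with independent 0–1 weights, and names shortest paths as a motivation. An explicit list does not suffice here, because a good signal may need exponentially many paths (Example 1).

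Our proof has three main steps. First, an optimally recommended path stays close to paths of least mean length between a sequence of waypoints, and the number of waypoints is controlled by the information spent. Second, dictionaries of subpaths can be designed separately for each pair of vertices and then combined. Third, a defective dictionary can be improved by solving a sequence of constrained shortest path problems. Several familiar devices enter along the way: concatenation of small codebooks, used for memoryless sources in [10], [11]; Frank–Wolfe steps [12]; Maurey's sampling argument [13]; and rounding for constrained paths [14]. From [1] we take the observation that squared distance from a fixed point is affine on paths.

Section II formulates the problem, and Section III characterizes optimally recommended paths. Section IV constructs signals of polynomial size, and Section V computes them. Section VI gives examples, including the hardness result, and Section VII concludes.

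## II. Definitions, Notation, and Formulation

### A. Random Variables

We write $P$ for the law of the weight vector $W$ and for its marginals, and $D(Q\|P)$ for relative entropy in nats. If a discrete signal $Y$ has posteriors $Q_y$, then $I(W;Y)=\sum_y\Pr(Y=y)D(Q_y\|P)$. We use the Donsker–Varadhan inequality
$$\mathbb E_Q f\le D(Q\|P)+\ln\mathbb E_P\, e^{f}.\tag{1}$$
If $P$ is a product measure, the relative entropies of the marginals of $Q$ on disjoint sets of coordinates sum to at most $D(Q\|P)$.

### B. Graphs and Edge Weights

Let $G=(V,E)$ be a directed acyclic graph, possibly with parallel edges, whose vertices are numbered in topological order. Let $\mathcal P_{uv}$ be the set of paths from $u$ to $v$, with $\mathcal P_{uu}$ consisting of the empty path. The agent chooses from $\mathcal P_{st}\neq\emptyset$. A path in $\mathcal P_{uv}$ uses only edges that leave vertices in the interval $[u,v)$.

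We identify a path $p$ with its 0–1 vector, write $p[x,y]$ for its subpath from $x$ to $y$, and put $W(p)=\sum_{e\in p}W_e$. For each nonempty $\mathcal P_{uv}$, fix a path $\bar p_{uv}$ of least mean length.

*Assumption 1:* The weights $W_e$ are independent, with means $\mu_e$ and finite variances $\sigma_e^2$.

Let $\sigma=\max_e\sigma_e$, which we may take to be positive. Put $S_e=(\mu_e-W_e)/\sigma_e$, with $S_e=0$ if $\sigma_e=0$. Sections III and V also use the following assumption.

*Assumption 2:* For a constant $\kappa$, $\mathbb E\,e^{|S_e|/\kappa}\le2$ for every edge $e$.

All log-concave laws, including Gaussian, exponential, and uniform laws, satisfy this with one absolute $\kappa$ [15]. So do weights that stay within a bounded number of standard deviations of their means. The assumption does not restrict the means or the variances.

### C. Information Optimization

By data processing, we may take the signal to be a recommended path. The optimal performance under capacity $R$ is
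$$J(R)=\inf\{\mathbb E\,W(X):\ X\in\mathcal P_{st}\text{ random},\ I(W;X)\le R\}.$$
This function is nonincreasing, and time sharing makes it convex.

For a *price* $\lambda>0$, define
$$L(p)=e^{-W(p)/\lambda},\qquad \Phi(\lambda)=\inf_X\{\mathbb E\,W(X)+\lambda I(W;X)\}.$$
Thus $\Phi(\lambda)\le J(R)+\lambda R$ for every $R$. The next statement is the known optimality condition [2], [5]. A short proof is in the Appendix.

*Proposition 1:* The infimum $\Phi(\lambda)$ is attained by a random path $X$ whose posteriors satisfy
$$\mathbb E_{Q_p}\big[L(p')/L(p)\big]\le1$$
for every $p$ with $\Pr(X=p)>0$ and every $p'\in\mathcal P_{st}$.

### D. Shortcut Schemes

*Definition 1 (Shortcut Scheme):* A shortcut scheme consists of a price $\lambda$ and a directed multigraph on $V$. Each arc from $u$ to $v\ne u$ is labeled with a path in $\mathcal P_{uv}$ and has a positive mass. The masses leaving any vertex sum to at most one.

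A *route* $y$ is a path from $s$ to $t$ in this multigraph. Its mass $q(y)$ is the product of its arc masses, and it recommends the concatenation of its labels. Given $W$, the observer sends the route $Y=y$ with probability
$$q(y)L(y)/Z,\qquad Z=\sum_yq(y)L(y).$$
One backward pass over the arcs computes $Z$, and one forward pass draws $Y$.

Define the *rate* of the scheme as $K=\mathbb E\ln(L(Y)/Z)$. Since $\sum_yq(y)\le1$,
$$I(W;Y)\le K,\qquad \mathbb E\,W(Y)+\lambda K=-\lambda\,\mathbb E\ln Z.\tag{2}$$
A *mixture* of two schemes selects one of them by a public coin that is independent of $W$.

### E. Objective

Fix $R\ge0$, $\varepsilon\in(0,1/4]$, and any integer $n\ge\max\{|V|,|E|,1/\varepsilon\}$. We seek a mixture of two shortcut schemes with
$$I(W;Y)\le R,\qquad \mathbb E\,W(Y)\le J\big((1-\varepsilon)R\big)+\sigma/n.\tag{3}$$
By convexity, (3) implies
$$J(0)-\mathbb E\,W(Y)\ge(1-\varepsilon)\big(J(0)-J(R)\big)-\sigma/n.$$
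The additive error can be reduced by increasing $n$. Our algorithms know $\mu_e$, $\sigma_e$, and $\kappa$. They can sample the weights and perform real arithmetic, including $\exp$, $\ln$, and rounding, at unit cost.

The letters $c$ and $C$ denote positive constants that may change from line to line. These, and the constants in $O(\cdot)$, depend at most on $\kappa$, and are absolute where Assumption 2 is not used. After replacing $\varepsilon$ by $c\varepsilon$ and $n$ by $Cn$, we may assume that $\varepsilon$ is small and $n$ is large. It then suffices to prove (3) with $C\varepsilon$ in place of $\varepsilon$. Throughout,
$$\alpha=1-\varepsilon,\quad\beta=1-2\varepsilon,\quad\gamma_0=\varepsilon^5,\quad\eta=n^{-12},\quad\rho=\frac{\eta}{2n},\quad N=n^{C_*/\varepsilon},$$
where $C_*$ is a sufficiently large constant.

## III. Graph Characterization of Optimal Side Information

In this section, Assumptions 1 and 2 hold and $\lambda$ is fixed. Let $T=\langle\theta,S\rangle$, where $\theta$ is a unit vector supported on edges with $\sigma_e>0$. The standard bound for subexponential variables [16, Prop. 2.7.1] and independence give
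$$\ln\mathbb E\,e^{\omega T}\le C\omega^2\qquad\text{for }|\omega|\le c.\tag{4}$$

### A. The Excess of a Path

For $p\in\mathcal P_{uv}$, write
$$\xi(p)=\ln\frac{L(p)}{L(\bar p_{uv})}=a(p)+\langle\Delta(p),S\rangle,$$
where $a(p)=\mathbb E\,\xi(p)\le0$ and $\Delta_e(p)=\sigma_e(p_e-(\bar p_{uv})_e)/\lambda$. The *excess* of $p$ is
$$\operatorname{exc}(p)=|a(p)|+\|\Delta(p)\|^2 .$$
Because $p_e^2=p_e$, both $\|\Delta(p)\|^2$ and $\operatorname{exc}(p)$ are affine on $\mathcal P_{uv}$, as in [1, Prop. 5].

*Lemma 1:* Given $\gamma>0$ and an affine function $\Lambda$ on $\mathcal P_{uv}$, one can find in polynomial time a path $p'$ such that $\operatorname{exc}(p')\le2\gamma$ and $\Lambda(p')\ge\Lambda(p)$ for every $p$ with $\operatorname{exc}(p)\le\gamma$.

*Proof:* The excess is affine and has minimum zero. Reweighting by shortest path potentials writes it as $\sum_{e\in p}b_e$ with all $b_e\ge0$. Use dynamic programming to maximize $\Lambda$ subject to $\sum_{e\in p}\lfloor nb_e/\gamma\rfloor\le n$. Every path of excess at most $\gamma$ is feasible, and every feasible path has excess at most $2\gamma$. ∎

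### B. Waypoints

*Definition 2 (Tight and Tame Paths):* A path is *$\gamma$-tight* if each of its subpaths has excess at most $\gamma$, computed relative to that subpath's own endpoints. A path is *$(k,\gamma)$-tame* if it has the form $p_1e_1p_2\cdots e_{k-1}p_k$, where the $e_j$ are edges and the pieces $p_j$ are $\gamma$-tight and possibly empty.

Every subpath of a $(k,\gamma)$-tame path is $(k',\gamma)$-tame for some $k'\le k$.

*Lemma 2:* There are constants $c_0,C_0>0$ with the following property. Let $p\in\mathcal P_{uv}$ and $\omega\in[1/2,1]$. Let $Q$ be a law for the weights of the edges leaving $[u,v)$, with $D=D(Q\|P)\le c_0$. If $\mathbb E_Qe^{-\omega\xi(p)}\le1$, then $\operatorname{exc}(p)\le C_0D$.

*Proof:* Put $a=a(p)$ and $b=\|\Delta(p)\|$. If $b=0$, the hypothesis forces $a=0$. Otherwise write $-\xi(p)=|a|+bT$ with $T$ as in (4). Since $e^y\ge1+y+y_+^2/2$,
$$|a|+b\,\mathbb E_QT+\tfrac14b^2\,\mathbb E_QT_+^2\le0.$$
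Applying (1) and (4) to $f=-\sqrt D\,T$ gives $\mathbb E_QT\ge-C\sqrt D$.

Under $P$, the variable $T$ has mean zero, variance one, and bounded fourth moment. Hence $\mathbb E\,T_+=\mathbb E|T|/2\ge c$, and so $P(T\ge c)\ge c$. If $c_0$ is small, Pinsker's inequality gives $\mathbb E_QT_+^2\ge c$. Therefore $|a|+cb^2\le Cb\sqrt D$, which implies $b\le C\sqrt D$ and $|a|\le CD$. ∎

The following characterization measures excess at the price $\lambda$, but applies to the optimum at any nearby price.

*Proposition 2:* Let $X$ be the minimizer in Proposition 1 at a price $\lambda'\in[\lambda,2\lambda]$. Suppose that $\Pr(X=p)>0$, and put $D_p=D(Q_p\|P)$. If $C_0D_p\le\gamma_0$, then $p$ is $C_0D_p$-tight. Otherwise $p$ is $(k,\gamma_0)$-tame with $k\gamma_0\le2C_0D_p$.

*Proof:* For vertices $x\le y$ of $p$, let $D(x,y)$ be the relative entropy of the marginal of $Q_p$ on the edges leaving $[x,y)$. Replacing $p[x,y]$ by $\bar p_{xy}$ gives another path from $s$ to $t$. Proposition 1 and Lemma 2, with $\omega=\lambda/\lambda'$, therefore give
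$$\operatorname{exc}(p[x,y])\le C_0D(x,y)\qquad\text{whenever }C_0D(x,y)\le\gamma_0 .$$
Since $D(x,y)\le D_p$, the first claim follows.

For the second, start at $x_1=s$. Let $y_j$ be the last vertex of $p$ with $C_0D(x_j,y_j)\le\gamma_0$. If $y_j\ne t$, let $x_{j+1}$ be the next vertex of $p$ and continue. Each piece $p[x_j,y_j]$ is $\gamma_0$-tight, because shrinking an interval cannot increase $D(x,y)$. Also $C_0D(x_j,x_{j+1})>\gamma_0$ for $j<k$. These intervals are disjoint, so $(k-1)\gamma_0\le C_0D_p$. Together with $\gamma_0<C_0D_p$, this proves the claim. ∎

## IV. Side Information of Polynomial Size

This section uses only Assumption 1.

### A. Dictionaries

For $u\ne v$ with $\mathcal P_{uv}\neq\emptyset$, a *dictionary* is a probability vector $q_{uv}$ on $\mathcal P_{uv}$. Put $Z_{uv}=\sum_pq_{uv}(p)L(p)$ and $Z_{uu}=1$. A family of dictionaries defines a shortcut scheme with these arcs:

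- a *light* arc of mass $\rho\,q_{uv}(p)$ for each path $p$ in the support of each $q_{uv}$;
- a light arc of mass $\rho$ for each edge of $G$;
- a *direct* arc of mass $(1-\eta)q_{st}(p)$ for each $p$ in the support of $q_{st}$.

The mass leaving a vertex is at most $2n\rho+1-\eta=1$.

We grow each dictionary from the point mass at $\bar p_{uv}$. Call a path $p'\in\mathcal P_{uv}$ *improving* if there is a random variable $M$ with
$$0\le M\le L(p')/Z_{uv},\qquad\mathbb E\,M\ge1+\eta/2,\qquad\mathbb E\,M^2\le N^7.\tag{5}$$
An *update* multiplies $q_{uv}$ by $1-\delta$ and adds mass $\delta=\eta/(4N^7)$ to an improving path.

*Lemma 3:* If $\lambda\ge\sigma/n^3$, a dictionary can be updated at most $N^8$ times.

*Proof:* Since $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, an update increases $\mathbb E\ln Z_{uv}$ by at least
$$\mathbb E\ln\big(1+\delta(M-1)\big)\ge\delta\eta/2-\delta^2N^7=\delta\eta/4.$$
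The total increase is at most $\sum_e\mathbb E|W_e-\mu_e|/\lambda\le n^4$. Finally, $4n^4/(\delta\eta)\le N^8$. ∎

### B. Combining the Dictionaries

Let $Z^\circ_{uv}$ be the sum of $q(y)L(y)$ over all sequences $y$ of light arcs from $u$ to $v$, with $Z^\circ_{uu}=1$. Then
$$Z=(1-\eta)Z_{st}+Z^\circ_{st},\qquad Z^\circ_{uw}\ge Z^\circ_{uv}Z^\circ_{vw},\qquad Z^\circ_{uv}\ge\rho Z_{uv}.$$
A small dictionary can control $L(p)/Z_{uv}$ only up to a truncation level. The next lemma shows that concatenation removes the truncation, at a small loss in the exponent.

*Lemma 4:* Let $p\in\mathcal P_{uv}$, and let $A\ge1$ satisfy $2nA^2\rho^{-3}\le\eta N^\varepsilon$. Suppose that every nonempty subpath of $p$ satisfies
$$\mathbb E\big[\min\{L(p[x,y])/Z_{xy},\,N\}^\alpha\big]\le A.\tag{6}$$
Then $\mathbb E[(L(p)/Z^\circ_{uv})^\beta]\le2A/\rho$. If $(u,v)=(s,t)$, then also $\mathbb E[(L(p)/Z)^\beta]\le(1+3\eta)A$.

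*Proof:* For a vertex $x$ of $p$, put $r_x=L(p[x,v])/Z^\circ_{xv}$. We prove $\mathbb E\,r_x^\beta\le2A/\rho$ by backward induction, starting from $r_v=1$.

Let $\mathcal E_{xy}$ be the event that $y$ is the first vertex of $p$ after $x$ with $L(p[x,y])/Z_{xy}>N$. Let $\mathcal E_x$ be the union of these events over $y$. By (6), $P(\mathcal E_{xy})\le AN^{-\alpha}$.

If the edge $e$ of $p$ goes from $y^-$ to $y$, then
$$Z^\circ_{xv}\ge\rho Z_{xy^-}\cdot\rho L(e)\cdot Z^\circ_{yv}.$$
Hence $r_x\le N\rho^{-2}r_y$ on $\mathcal E_{xy}$. This event depends only on edges leaving $[x,y)$, so it is independent of $r_y$. Summing over $y$ gives
$$\mathbb E\big[r_x^\beta\mathbf 1_{\mathcal E_x}\big]\le n\cdot AN^{-\alpha}\cdot N^\beta\rho^{-2}\cdot2A/\rho\le\eta.\tag{7}$$
Outside $\mathcal E_x$ we have $r_x\le\rho^{-1}\min\{L(p[x,v])/Z_{xv},N\}$. By (6) and Jensen's inequality, this contributes at most $A/\rho$ to $\mathbb E\,r_x^\beta$. The induction is complete.

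For the last claim, use $Z\ge(1-\eta)Z_{st}$ outside $\mathcal E_s$, and use $Z\ge Z^\circ_{st}$ and (7) on $\mathcal E_s$. The resulting bound is $A/(1-\eta)+\eta\le(1+3\eta)A$. ∎

### C. From Prices to Capacity

*Lemma 5:* Let $\lambda_i=(1+\varepsilon)^i\sigma/n^3$ for $i=0,1,\dots$, up to the first value exceeding $\sigma n^{11}$. Suppose that for each of these prices we have a shortcut scheme satisfying
$$-\lambda\,\mathbb E\ln Z\le\Phi\big((1+C\varepsilon)\lambda\big)+C\lambda\eta,\tag{8}$$
together with a number $\tilde K_i\in[K_i,K_i+\eta]$, where $K_i$ is its rate. Then we can form a mixture of at most two schemes that satisfies (3) with $O(\varepsilon)$ in place of $\varepsilon$.

*Proof:* First suppose that $R\le n^{-9}$, and let $I(W;X)\le R$. The function $(\mu_e-W_e)\mathbf 1\{e\in X\}$ has mean zero under the product of the laws of $W$ and $X$. By the Cauchy–Schwarz and Pinsker inequalities, its mean under their joint law is at most $(2\sigma^2)^{1/2}(2R)^{1/4}$. Hence $J(0)-J(R)\le2n\sigma R^{1/4}\le\sigma/n$, and the single arc $\bar p_{st}$ suffices.

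There are at most $2^n$ paths, so $J$ is constant beyond $n\ln2$. We may therefore assume that $n^{-9}\le R\le n$. In particular, $\eta\le\varepsilon R$.

Let $l_i$ be the average length under scheme $i$. By (2) and (8), for every $R'\ge0$,
$$l_i+\lambda_i\tilde K_i\le J(R')+\lambda_i\big((1+C\varepsilon)R'+C\eta\big).\tag{9}$$
If $\tilde K_0\le R$, use scheme $0$. Taking $R'=R$ gives $l_0\le J(R)+\sigma/n$.

Otherwise, apply (9) with $R'=0$ at the largest price. Since $l_i\ge J(0)-n\sigma$, we get $\tilde K_i\le n^{-10}+C\eta\le R$ there. So some $i$ has $\tilde K_{i+1}\le R<\tilde K_i$. Mix these two schemes so that the average of $\tilde K$ is $R$. The mixture carries at most $R$ nats, and by (9) its average length is at most
$$J(R')+\lambda_i\Big[(1+\varepsilon)\big((1+C\varepsilon)R'+C\eta\big)-R\Big].$$
The bracket is nonpositive for $R'=(1-O(\varepsilon))R$. ∎

**Theorem 1:** Under Assumption 1, there is a mixture of two shortcut schemes with $n^{O(1/\varepsilon)}$ arcs that satisfies (3).

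*Proof:* Fix a price from Lemma 5. Any path with $\mathbb E\min\{L(p)/Z_{uv},N\}>1+\eta$ is improving. Update the dictionaries until no such path remains. By Lemma 3, the resulting scheme has $N^{O(1)}$ arcs.

Now (6) holds for all paths with $A=1+\eta$. Lemma 4 gives $\mathbb E[(L(p)/Z)^\beta]\le1+5\eta$ for every $p\in\mathcal P_{st}$. For any random path $X$, apply (1) to each posterior with $f=\beta\ln(L(p)/Z)$ and average. This gives
$$\beta\,\mathbb E\ln\big(L(X)/Z\big)\le I(W;X)+5\eta.$$
Equivalently, $-\lambda\,\mathbb E\ln Z\le\mathbb E\,W(X)+\lambda(I(W;X)+5\eta)/\beta$. This proves (8), and Lemma 5 applies. ∎

## V. Information Optimization in the Subexponential Case

The proof of Theorem 1 searches all paths for an improving one. We now impose Assumption 2 and avoid this search. Proposition 2 lets us restrict attention to tame paths, but a single tight piece can still have exponentially many candidates. Our main task is to choose each piece by maximizing an affine function.

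Put
$$m=\lceil\varepsilon^{-6}\ln n\rceil,\qquad\ell=\lceil\varepsilon^{-2}\rceil,\qquad\Gamma=\{2^{-i}\gamma_0:i=0,1,\dots\}\cap[\eta/\varepsilon,\infty).$$
If $\operatorname{exc}(p)\le2\gamma\le2\gamma_0$ and $|\omega|\le2$, then (4) and Taylor's formula give
$$\mathbb E\,e^{\omega\xi(p)}=1+\omega a(p)+\tfrac12\omega^2\|\Delta(p)\|^2+O(\gamma^{3/2}).\tag{10}$$
Since $m\gamma_0=O(\varepsilon^{-1}\ln n)$ and $C_*$ is large, any sum $\Xi$ of at most $m$ independent variables $\xi(p)$ of this kind satisfies
$$N^{-1}\le\mathbb E\,e^{\omega\Xi}\le N\qquad(|\omega|\le2).\tag{11}$$

### A. Replacing One Piece

For $g\in\mathbb R^{E}$, define the affine function
$$\Lambda_g(p)=a(p)+\tfrac12\|\Delta(p)\|^2+\langle g,\Delta(p)\rangle.$$

*Lemma 6:* Let $p,p'\in\mathcal P_{uv}$ have excess at most $2\gamma$, where $\gamma\le\gamma_0$. Let $h$ be a bounded positive function of $W$ with $\mathbb E[(he^{\xi(p)})^\alpha]=1$, and put $g=\mathbb E[(\min\{h,2\}-1)S]$. Then
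$$\big(\mathbb E[he^{\xi(p')}]\big)^\alpha\ge1+\alpha\big(\Lambda_g(p')-\Lambda_g(p)\big)+\frac{\varepsilon}{40}\|g\|^2-C\varepsilon\gamma.$$

The proof is in the Appendix. The exponent $\alpha$ is inside the expectation in the hypothesis and outside it in the conclusion. The resulting gap in Jensen's inequality pays for the nonlinear dependence of $h$ on the weights. It also leaves the term $\varepsilon\|g\|^2/40$, which will pay for estimating $g$.

### B. Finding an Improving Path

Fix $u$, $v$, and the current dictionary $q_{uv}$. A *proposal* is generated as follows.

1. Choose $k\le m$, $\gamma\in\Gamma$, and edges $e_1,\dots,e_{k-1}$ uniformly at random. Let $e_j$ go from $y_j$ to $x_{j+1}$, and put $x_1=u$ and $y_k=x_{k+1}=v$. Stop if some $\mathcal P_{x_jy_j}$ is empty. Otherwise let $\bar p$ join the paths $\bar p_{x_jy_j}$ by the chosen edges. Let $W^j$ collect the weights of the edges leaving $[x_j,x_{j+1})$, and set
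$$F=\max\big\{N^{-3},\ \min\{L(\bar p)/Z_{uv},\,N^3\}\big\}.$$

2. For $j=k,\dots,1$, with $p'_{j+1},\dots,p'_k$ already chosen, define
$$F_j(W^1,\dots,W^j)=\mathbb E\Big[F\exp\sum_{i>j}\xi(p_i')\ \Big|\ W^1,\dots,W^j\Big].$$
For a fixed value $z$ of $(W^1,\dots,W^{j-1})$ and $\nu>0$, define
$$g(z,\nu)=\mathbb E\big[\big(\min\{F_j(z,W^j)/\nu,\,2\}-1\big)S\big].$$
Independently draw $z_1,\dots,z_\ell$ from $P$, and $\ln\nu_1,\dots,\ln\nu_\ell$ uniformly from $[-6\ln N,6\ln N]$. Compute an estimate $\hat g$ of $\ell^{-1}\sum_rg(z_r,\nu_r)$. Choose $p'_j\in\mathcal P_{x_jy_j}$ by Lemma 1, with $\gamma$ and $\Lambda_{\hat g}$.

3. Return $p'=p_1'e_1\cdots e_{k-1}p_k'$ and the random variable
$$M=\min\{L(\bar p)/Z_{uv},\,N^3\}\cdot L(p')/L(\bar p).$$

By (11), $M$ always satisfies the first and third conditions in (5).

The estimate $\hat g$ is obtained by nested sampling. Each value of $F_j$ is the mean of a variable that we can sample and whose second moment is at most $N^7$. Moreover, $\nu_r\ge N^{-6}$, and the factor multiplying $S$ lies in $[-1,1]$. Thus $N^{O(1)}$ inner and outer samples give Euclidean error at most $\eta/2$ with probability at least $1/2$. A proposal therefore takes time $N^{O(1)}$.

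*Proposition 3:* There is a constant $C_1$, independent of $C_*$, with the following property. Suppose that some $(k,\gamma)$-tame path $p\in\mathcal P_{uv}$, with $k\le m$ and $\gamma\in\Gamma$, violates
$$\mathbb E\big[\min\{L(p)/Z_{uv},N\}^\alpha\big]\le e^{C_1\varepsilon k\gamma}.\tag{12}$$
Then a proposal has $\mathbb E\,M\ge1+7\eta/8$ with probability at least $N^{-O(m\ell)}$.

*Proof:* Write $p=p_1e_1\cdots e_{k-1}p_k$. Step 1 chooses this $k$, this $\gamma$, and these edges with probability at least $N^{-O(m)}$. Assume that it does. We follow the replacement of the pieces through the quantities
$$\Psi_j=\mathbb E\Big[\Big(F_j\exp\sum_{i\le j}\xi(p_i)\Big)^\alpha\Big].$$
Here expectations are over $W$, with the choices of the algorithm held fixed. At the two ends,
$$\Psi_k=\mathbb E\big[(FL(p)/L(\bar p))^\alpha\big],\qquad\Psi_0=\big(\mathbb E[FL(p')/L(\bar p)]\big)^\alpha.$$

*One replacement.* Fix $j$ and the previously chosen pieces. By (11), $F_j\in[N^{-4},N^4]$ and $\Psi_j\ge N^{-5}$. Define a normalizer and a probability measure on the values $z$ by
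$$\nu(z)=\Big(\mathbb E\big[(F_j(z,W^j)e^{\xi(p_j)})^\alpha\big]\Big)^{1/\alpha},\qquad\frac{d\pi}{dP}(z)=\frac{\nu(z)^\alpha}{\Psi_j}\exp\Big(\alpha\sum_{i<j}\xi(p_i)\Big).$$
Then $\nu(z)\in[N^{-5},N^5]$, and $\mathbb E[(d\pi/dP)^2]\le N^{21}$ by (11). Put
$$h_z=F_j(z,W^j)/\nu(z),\qquad g_z=g(z,\nu(z)),\qquad\bar g=\mathbb E_\pi g_z,\qquad B^2=\mathbb E_\pi\|g_z\|^2 .$$
Since $F_{j-1}(z)=\nu(z)\,\mathbb E[h_ze^{\xi(p_j')}]$, averaging Lemma 6 over $\pi$ gives
$$\frac{\Psi_{j-1}}{\Psi_j}\ge1+\alpha\big(\Lambda_{\bar g}(p_j')-\Lambda_{\bar g}(p_j)\big)+\frac{\varepsilon B^2}{40}-C\varepsilon\gamma.\tag{13}$$

Call step $j$ *successful* if $\|\hat g-\bar g\|\le2\varepsilon B+\varepsilon\sqrt\gamma$. Lemma 1 gives $\Lambda_{\hat g}(p_j')\ge\Lambda_{\hat g}(p_j)$ and $\|\Delta(p_j')-\Delta(p_j)\|\le3\sqrt\gamma$. So after a successful step,
$$\Lambda_{\bar g}(p_j')-\Lambda_{\bar g}(p_j)\ge-6\varepsilon B\sqrt\gamma-3\varepsilon\gamma\ge-\frac{\varepsilon B^2}{40}-C\varepsilon\gamma.$$
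By (13), $\Psi_{j-1}\ge e^{-(C_1-1)\varepsilon\gamma}\Psi_j$, where $C_1>1$ depends only on $\kappa$.

*Probability of success.* If $z_1,\dots,z_\ell$ were drawn from $\pi$, the mean squared distance between $\ell^{-1}\sum_rg_{z_r}$ and $\bar g$ would be at most $B^2/\ell\le\varepsilon^2B^2$. That distance would then be at most $2\varepsilon B$ with probability at least $3/4$. By the Cauchy–Schwarz inequality, the same event has probability at least $\frac9{16}N^{-21\ell}$ when the $z_r$ are drawn from $P$.

Given the $z_r$, every $\ln\nu_r$ is within $\eta/4$ of $\ln\nu(z_r)$ with probability at least $N^{-\ell}$. The map $y\mapsto\min\{e^y,2\}$ is 2-Lipschitz, so Bessel's inequality then gives $\|g(z_r,\nu_r)-g_{z_r}\|\le\eta/2$. With probability at least $1/2$, estimation adds at most another $\eta/2$.

Since $\eta\le\varepsilon\sqrt\gamma$, step $j$ succeeds with probability at least $N^{-O(\ell)}$, whatever happened before it. All steps succeed with probability at least $N^{-O(m\ell)}$.

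*The returned path.* By the definition of $F$,
$$\min\{L(p)/Z_{uv},N\}\le FL(p)/L(\bar p)$$
unless $L(p)/L(\bar p)<N^{-2}$. By (11) with $\omega=-2$, this exception has probability at most $N^{-3}$. The violation of (12) therefore gives $\Psi_k\ge e^{C_1\varepsilon k\gamma}-N^{-2}$. If all steps succeed, then
$$\Psi_0\ge e^{\varepsilon k\gamma}-N^{-2}\ge1+\eta-N^{-2}>1 .$$
Removing the lower truncation from $F$ costs at most $N^{-2}$, again by (11). Hence $\mathbb E\,M\ge\Psi_0^{1/\alpha}-N^{-2}\ge1+7\eta/8$. ∎

### C. The Approximation Scheme

**Theorem 2:** Under Assumptions 1 and 2, a randomized algorithm running in time $n^{O(\varepsilon^{-9}\log n)}$ returns a mixture of two shortcut schemes with $n^{O(1/\varepsilon)}$ arcs. With probability at least $1-2^{-n}$, this mixture satisfies (3). The implied constants depend only on $\kappa$.

*Proof:* For each price in Lemma 5 and each pair $(u,v)$, proceed in rounds. In a round, generate $N^{Cm\ell}$ independent proposals, and estimate $\mathbb E\,M$ for each to within $\eta/8$. If some estimate is at least $1+3\eta/4$, update the dictionary with the corresponding path and start a new round. Otherwise stop. Abort if the bound in Lemma 3 is exceeded.

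A median of means achieves the required accuracy with $N^{O(1)}$ samples and failure probability $e^{-N}$. When the estimates are accurate, every update uses an improving path. By Proposition 3, a round in which (12) is violated fails to produce a proposal with $\mathbb E\,M\ge1+7\eta/8$ with probability at most $e^{-N}$.

We also need the numbers $\tilde K_i$. The rate is the mean of $\sum_y\Pr(y\mid W)\ln(\Pr(y\mid W)/q(y))$, a quantity that dynamic programming computes for each $W$. Every route has mass at least $\exp(-N^{O(1)})$, so this quantity lies in $[0,N^{O(1)}]$. Thus $N^{O(1)}$ samples give $\tilde K_i$ with failure probability $e^{-N}$.

The total time is $N^{O(m\ell)}=n^{O(\varepsilon^{-9}\log n)}$. By a union bound, with probability at least $1-2^{-n}$ all estimates are accurate and the final dictionaries satisfy (12) for every $(k,\gamma)$-tame path with $k\le m$ and $\gamma\in\Gamma$. It remains to deduce (8).

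We claim that every $(k,\gamma)$-tame path $p\in\mathcal P_{st}$ satisfies
$$\ln\mathbb E\big[(L(p)/Z)^\beta\big]\le C\varepsilon k\gamma,\tag{14}$$
provided that $\gamma\in\Gamma$ and either $k\le m$ or $\gamma=\gamma_0$. The right side of (12) is at most $A_0=n^{2C_1}$, so the condition on $N$ in Lemma 4 holds for large $C_*$. If $k\le m$, then (14) follows from that lemma and $\eta\le\varepsilon\gamma$.

If $k>m$, cut $p$ after every $(m-1)$th connecting edge. This gives $r\le3k/m$ consecutive paths, each $(k',\gamma_0)$-tame with $k'\le m$. The variable $Z$ is at least the product of the corresponding variables $Z^\circ$, and these paths and variables involve disjoint sets of edges. By independence and Lemma 4,
$$\ln\mathbb E\big[(L(p)/Z)^\beta\big]\le r\ln(2A_0/\rho)\le\frac{Ck\ln n}{m}\le C\varepsilon k\gamma_0 .$$
This proves (14).

Now let $X$ be the minimizer in Proposition 1 at a price $\lambda'\in[\lambda,2\lambda]$. Apply Proposition 2, rounding $C_0D_p$ up to an element of $\Gamma$ in its first case. Every $p$ in the support of $X$ then satisfies (14) with $k\gamma\le2C_0D_p+2\eta/\varepsilon$. By (1),
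$$\beta\,\mathbb E_{Q_p}\ln(L(p)/Z)\le(1+C\varepsilon)D_p+C\eta.$$
Averaging over $p$ gives
$$-\lambda\,\mathbb E\ln Z\le\mathbb E\,W(X)+(1+C_2\varepsilon)\lambda\,I(W;X)+C_2\lambda\eta,$$
where $C_2$ does not depend on $\lambda'$. Choosing $\lambda'=(1+C_2\varepsilon)\lambda$ gives (8), and Lemma 5 completes the proof. ∎

The signal can also be sent as a string of bits. A prefix code of average length $R/\ln2$ bits conveys at most $R$ nats, even with shared randomness, so it cannot perform better than $J(R)$. The following corollary, proved in the Appendix, nearly meets this limit.

*Corollary 1:* With randomness shared by the observer and the agent, the signals of Theorems 1 and 2 can be sent by a prefix code of average length at most
$$(1+\varepsilon)R/\ln2+\log_2(1/\varepsilon)+O(1)$$
bits. Encoding and decoding take time $n^{O(1/\varepsilon)}$.

## VI. Examples

Both examples use a graph consisting of $k$ pairs of parallel edges in series, as in [1, Example 3].

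*Example 1 (Explicit lists are too large):* Let the weights be independent and standard normal. Revealing the shorter edge of each pair shows that $J(0)-J(k\ln2)=k/\sqrt\pi$.

After subtracting half of the total weight, each path length is a centered Gaussian variable of variance $k/2$. An agent who uses at most $d$ distinct paths therefore gains at most $\sqrt{k\ln d}$. Obtaining half of the optimal improvement requires $d\ge e^{k/(4\pi)}$. In contrast, the shortcut scheme with one arc of mass $1/2$ per edge has $\mathbb E[L(p)/Z]=1$ for every $p$. By (1) and (2), it attains $\Phi(\lambda)$ at every price.

*Example 2 (Correlated weights are hard):* Let $A$ be the Laplacian of a Max-Cut instance on $k$ vertices, and let $\zeta$ be a centered Gaussian vector with covariance $A$. Give the edges of pair $i$ the weights $\zeta_i$ and $-\zeta_i$. Paths correspond to vectors $x\in\{\pm1\}^k$ and have lengths $\langle x,\zeta\rangle$. The number $r^2=\max_xx^TAx$ is four times the maximum cut, and (1) gives $J(0)-J(R)\le r\sqrt{2R}$.

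Let $x^*$ attain the maximum. Put $T=\langle x^*,\zeta\rangle/r$, and let $f$ be $\omega T$ clipped to $[-1,1]$. Recommend $-x^*$ with probability $(1+f)/2$, and $x^*$ otherwise. This gains $r\omega\Pr(|T|\le1/\omega)$ and uses at most $\mathbb E[f^2/2+f^4/4]\le\omega^2/2+\omega^4$ nats. Hence, for a sufficiently small absolute constant $R$,
$$0.999\,r\sqrt{2R}\le J(0)-J(R)\le r\sqrt{2R}.$$

Approximating Max-Cut within any factor below $17/16$ is NP-hard [17]. So it is NP-hard to approximate $J(0)-J(R)$ within one percent. Here $\sigma\le r$, and the performance of a scheme can be estimated by simulation. Theorem 2 therefore cannot extend to correlated Gaussian weights unless NP has randomized quasi-polynomial algorithms.

## VII. Conclusion and Future Work

For independent edge weights of finite variance, near-optimal side information under a mutual information bound has a description of polynomial size on every acyclic graph. For uniformly subexponential standardized weights, it can be computed in quasi-polynomial time and then used in polynomial time. The exponents are large, and we do not claim that the algorithm is practical as stated.

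We do not know whether the design time can be made polynomial. We also do not know whether Theorem 2 holds without Assumption 2, which excludes rare and very large delays. Finally, our results concern mutual information, and we have not obtained an approximation scheme for the variance capacity of [1].

## Appendix: Proofs of Results

*Proof of Proposition 1:* Let $q^*$ maximize the continuous function $\mathbb E\ln\sum_pq(p)L(p)$ over probability vectors on $\mathcal P_{st}$, and put $Z^*=\sum_pq^*(p)L(p)$. Taking the derivative toward the point mass at $p'$, by monotone convergence, gives $\mathbb E[L(p')/Z^*]\le1$. The $q^*$-average of these expectations is one, so equality holds on the support of $q^*$.

Given $W$, choose $X=p$ with probability $q^*(p)L(p)/Z^*$. Then $dQ_p/dP=L(p)/Z^*$, which gives the stated inequality. Moreover, $\mathbb E\,W(X)+\lambda I(W;X)=-\lambda\,\mathbb E\ln Z^*$. For any other random path $X'$, (1) gives $\mathbb E\ln(L(X')/Z^*)\le I(W;X')$. Hence $X$ is optimal. ∎

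*Proof of Lemma 6:* Put $\tau=\min\{h,2\}-1$ and $\varphi(h)=h-1-(h^\alpha-1)/\alpha$. The function $\varphi$ is convex, with $\varphi(1)=\varphi'(1)=0$ and $\varphi''\ge\varepsilon/4$ on $(0,2]$. Therefore
$$\varphi(h)\ge\frac\varepsilon8\big(\tau^2+(h-2)_+\big).$$
We first show that for all real $x,x'$, with $y=|x|+|x'|$,
$$he^{x'}-\frac{(he^x)^\alpha}\alpha\ge e^{x'}-\frac{e^{\alpha x}}\alpha+\tau(x'-\alpha x)+\frac{\varepsilon\tau^2}{10}-C\Big(\frac y\varepsilon\Big)^4e^{y/\varepsilon}.\tag{15}$$

The left side of (15) equals
$$e^{x'}-e^{\alpha x}/\alpha+(h-1)(e^{x'}-e^{\alpha x})+e^{\alpha x}\varphi(h).$$
Suppose that $y\le\varepsilon/100$. Since $h-1=\tau+(h-2)_+$, the last two terms sum to at least
$$\tau(x'-\alpha x)-|\tau|y^2-2y(h-2)_++0.12\,\varepsilon\big(\tau^2+(h-2)_+\big).$$
This is at least $\tau(x'-\alpha x)+\varepsilon\tau^2/10-13y^4/\varepsilon$, which proves (15) in this case.

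Suppose instead that $y>\varepsilon/100$. The weighted arithmetic–geometric mean inequality gives $(he^x)^\alpha\le\alpha he^{x'}+\varepsilon e^{y/\varepsilon}$. So the left side of (15) is at least $-e^{y/\varepsilon}$. The first four terms on the right sum to at most $2e^{y/\varepsilon}$. Thus (15) holds for a large absolute $C$.

Now substitute $x=\xi(p)=a+\langle\Delta,S\rangle$ and $x'=\xi(p')=a'+\langle\Delta',S\rangle$, and take expectations. Since $\gamma\le\varepsilon^5$, (4) bounds the expectation of the error term by $C\gamma^2/\varepsilon^4\le C\varepsilon\gamma$.

Let $H^2=\mathbb E\,\tau^2\le1$. Bessel's inequality gives $\|g\|\le H$, and
$$\mathbb E[\tau(x'-\alpha x)]=\langle g,\Delta'-\Delta\rangle+\varepsilon\langle g,\Delta\rangle+(a'-\alpha a)\,\mathbb E\,\tau .$$
The last two terms have total magnitude at most $6\varepsilon H\sqrt\gamma\le\varepsilon H^2/20+C\varepsilon\gamma$. Using (10) and the normalization of $h$, we obtain $\mathbb E[he^{\xi(p')}]\ge1+b$, where
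$$b=\Lambda_g(p')-\Lambda_g(p)+\varepsilon H^2/20-C\varepsilon\gamma .$$
Here $|b|\le C\sqrt\gamma+\varepsilon H^2/20\le1/2$. Taylor's formula gives
$$(1+b)^\alpha\ge1+\alpha b-2\varepsilon b^2\ge1+\alpha b-C\varepsilon\gamma-\varepsilon^3H^2/100 .$$
The lemma follows, because $\alpha/20-\varepsilon^2/100\ge1/40$ and $H\ge\|g\|$. ∎

*Proof of Corollary 1:* Consider one scheme of Section IV-A. Group its arcs into classes: the direct arcs, the light arcs of each dictionary, and each single edge. Let $\Pi$ be the sequence of classes in a route, and let $d$ be the number of its light arcs. The observer draws $\Pi$ given $W$ and sends it using at most $2d\log_2n+1$ bits.

Given $W$ and $\Pi$, the arcs are independent. The $i$th has law $\pi_i\propto q_iL$, where $q_i$ is the dictionary of its class, or a point mass for a single edge. The entropy of $\Pi$ is at most $2\,\mathbb E[d]\ln n+1$, and $\rho\le n^{-13}$. The chain rule therefore gives
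$$K\ge\mathbb E\sum_iD(\pi_i\|q_i)+11\,\mathbb E[d]\ln n-1.\tag{16}$$

To send an arc with law $\pi$ relative to $q$, we use the construction of [18]. Share independent unit exponential variables $T_p$, and select the $p$ that minimizes $T_p/\pi(p)$. The selection has law $\pi$, and the minimum is an independent unit exponential variable. Send the rank $r$ of $T_p/q(p)$ among all the ratios $T_{p'}/q(p')$.

By memorylessness, $\mathbb E[r\mid p]\le1+\pi(p)/q(p)$. Hence $\mathbb E\ln r\le D(\pi\|q)+\ln2$. Encode $r$ with $\lceil\log_2(2r^{1+\varepsilon}/\varepsilon)\rceil$ bits, which Kraft's inequality permits. There are at most $d+1$ arcs, and $1/\varepsilon\le n$. Summing the lengths and using (16) bounds the average total by $(1+\varepsilon)K/\ln2+\log_2(1/\varepsilon)+O(1)$. In the mixture of Lemma 5, the average of $K$ is at most $R$. ∎

## References

[1] M. Rinehart and M. A. Dahleh, "The value of side information in shortest path optimization," *IEEE Trans. Autom. Control*, vol. 56, no. 9, 2011.

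[2] R. E. Blahut, "Computation of channel capacity and rate-distortion functions," *IEEE Trans. Inf. Theory*, vol. 18, no. 4, pp. 460–473, 1972.

[3] C. A. Sims, "Implications of rational inattention," *J. Monetary Econ.*, vol. 50, no. 3, pp. 665–690, 2003.

[4] F. Matějka and A. McKay, "Rational inattention to discrete choices: A new foundation for the multinomial logit model," *Amer. Econ. Rev.*, vol. 105, no. 1, pp. 272–298, 2015.

[5] A. Caplin, M. Dean, and J. Leahy, "Rational inattention, optimal consideration sets, and stochastic choice," *Rev. Econ. Stud.*, vol. 86, no. 3, pp. 1061–1094, 2019.

[6] G. Jiang, M. Fosgerau, and H. K. Lo, "Route choice, travel time variability, and rational inattention," *Transp. Res. B*, vol. 132, pp. 188–207, 2020.

[7] B. Zhou and R. Liu, "Rationally inattentive route choice by link-based segments," in *Proc. hEART*, 2024.

[8] J. Liu, "Two-sided bounds for entropic optimal transport via a rate-distortion integral," arXiv:2604.14061, 2026.

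[9] M. Drygala, S. Lattanzi, A. Maggiori, M. Stouras, O. Svensson, and S. Vassilvitskii, "Data-driven solution portfolios," arXiv:2412.00717, 2024.

[10] A. Gupta, S. Verdú, and T. Weissman, "Rate-distortion in near-linear time," in *Proc. IEEE Int. Symp. Inf. Theory*, 2008.

[11] C. Gioran and I. Kontoyiannis, "Lossy compression in near-linear time via efficient random codebooks and databases," arXiv:0904.3340, 2009.

[12] M. Frank and P. Wolfe, "An algorithm for quadratic programming," *Naval Res. Logist. Quart.*, vol. 3, pp. 95–110, 1956.

[13] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[14] R. Hassin, "Approximation schemes for the restricted shortest path problem," *Math. Oper. Res.*, vol. 17, no. 1, pp. 36–42, 1992.

[15] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Struct. Algorithms*, vol. 30, no. 3, pp. 307–358, 2007.

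[16] R. Vershynin, *High-Dimensional Probability*. Cambridge, U.K.: Cambridge Univ. Press, 2018.

[17] J. Håstad, "Some optimal inapproximability results," *J. ACM*, vol. 48, no. 4, pp. 798–859, 2001.

[18] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, no. 11, pp. 6967–6978, 2018.
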